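# Constraint Sets with the All-or-Nothing Property for Approximate Proper Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear vector optimization problem and a nonzero tolerance $e$ in the ordering cone, Huong [arXiv:2312.01428] proved that the $e$-efficient solutions are either all proper or all improper. We determine the convex constraint sets on which this alternative holds for every linear objective. The ordering cone may be any pointed closed convex cone of dimension at least two. The answer depends neither on the cone nor on $e$, but only on whether there are two criteria or more. With three or more criteria, the sets are exactly the locally polyhedral sets without flat asymptotes. With two criteria, they form a strictly larger class, which contains every convex cone. Among closed semialgebraic convex sets, the two classes consist, respectively, of the polyhedra and of the sums of a polytope and a closed convex cone. If a closed semialgebraic convex set contains no line and its dimension is at least the number of criteria, then the alternative holds for every objective as soon as it holds for almost every objective.

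**Mathematics Subject Classification (2020).** 90C29, 90C25, 52A20, 14P10.

**Key Words.** Vector optimization; $e$-proper efficiency; locally polyhedral set; flat asymptote; semialgebraic convex set.

## 1 Introduction

An efficient solution of a vector optimization problem is *proper* in the sense of Geoffrion [5] when the trade-offs between the criteria are bounded at that solution. Benson [1] expressed this requirement through a closed cone in the image space, which makes it meaningful for general orderings. By Isermann's theorem [8], all efficient solutions of a linear problem are proper. Boţ, Grad and Wanka [2] extended this theorem to arbitrary pointed closed convex ordering cones. Durier [4] obtained the same conclusion for locally polyhedral convex criteria with no common direction of recession.

Approximate versions of proper efficiency are due to Li and Wang [11], Liu [12], and Rong and Ma [16]. Tuyen [17] showed that approximate efficient solutions are proper in linear fractional problems with bounded constraint sets, and that this can fail for linear problems with unbounded ones. Huong [6, Theorem 5.4] then found what survives. If the objective is affine and both the constraint set and the pointed ordering cone are polyhedral, then either all $e$-efficient solutions are proper or none of them is. The sequel [7] also works with polyhedral constraints.

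We ask the converse question, which to our knowledge has not been studied: *on which convex constraint sets does Huong's alternative hold for every linear objective?* The exact theory does not settle it. The reference point $f(x)-e$ can be a limit of objective values without being one, so the shape of the constraint set at infinity matters. On the other hand, the alternative permits improper solutions, provided that all solutions are improper.

Our first aim is to answer this question for every pointed closed convex cone $K\subset\mathbb R^m$ with $\dim K\ge2$ and every $e\in K\setminus\{0\}$. Only two classes of sets occur. For $m\ge3$, the constraint set must be locally polyhedral and have no flat asymptote, and this suffices (Theorem 3.3). Thus the alternative for three criteria, one cone and one tolerance implies it for all numbers of criteria, all cones and all tolerances. For $m=2$, the condition is that the set can be replaced by a polytope whenever finitely many linear criteria are bounded below on it (Theorem 3.4). For $m\ge3$ the alternative is strictly stronger than the conclusion of Isermann's theorem, whereas for $m=2$ neither implies the other.

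Our second aim is to treat closed semialgebraic convex sets, such as the feasible sets of semidefinite programs. Here the two classes are the polyhedra and the sums of a polytope and a closed convex cone (Theorem 5.3). We also prove that, for a set that contains no line and has dimension at least $m$, a failure of the alternative cannot be confined to a null set of objectives (Theorem 5.5).

We use the recognition of polyhedrality from planar projections, which is due to Mirkil [14] and Klee [9]. The link between asymptotes and closed projections comes from Klee [10]. Martínez-Legaz, Noll and Sosa [13] used sets without asymptotes in a similar spirit for attainment in scalar quadratic programming. Our sufficient condition, Proposition 3.2, rests on the argument of [6].

Definitions and auxiliary facts are collected in Section 2. The two criteria are proved in Section 3. The examples of Section 4 separate the classes and show the role of convexity. Section 5 deals with semialgebraic sets.

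## 2 Preliminaries

For a nonempty set $D$ in a Euclidean space, let $\operatorname{cone}D=\{tv: t\ge0,\ v\in D\}$, and let $\overline{\operatorname{cone}}\,D$ be its closure. The dual of a cone $C$ is $C^*=\{c:\langle c,v\rangle\ge0\ \forall v\in C\}$. A *polytope* is the convex hull of a finite set. A *planar image* of a set is its image under a linear map into $\mathbb R^2$, of any rank.

For a nonempty convex set $Y$, let $R(Y)$ be the recession cone of $\overline Y$, and put
$$\varphi_Y(c)=\inf_{y\in Y}\langle c,y\rangle,\qquad B(Y)=\{c:\varphi_Y(c)>-\infty\}.$$
The function $\varphi_Y$ is concave and positively homogeneous, and $B(Y)^*=R(Y)$ by [15, Corollary 14.2.1]. If $d\in R(Y)$ and $y'\in Y$, then $d=\lim_{t\to\infty}t^{-1}(y'+td-y)$. Hence
$$R(Y)\subset\overline{\operatorname{cone}}\,(Y-y)\quad\text{for every point }y. \tag{2.1}$$
Moreover, by [15, Theorem 9.6],
$$\overline{\operatorname{cone}}\,(Y-y)=\operatorname{cone}(Y-y)\cup R(Y)\quad\text{if $Y$ is closed and } y\notin Y. \tag{2.2}$$

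Throughout, $K\subset\mathbb R^m$ is a pointed closed convex cone with $\dim K\ge2$, and $e\in K\setminus\{0\}$. Such a cone is the closed convex hull of its exposed rays [15, Corollary 18.7.1]. It therefore has an exposed ray not containing $e$. So we can fix a unit vector $k\in K$ and a vector $w\in K^*$ with
$$K\cap w^\perp=\mathbb R_+k,\qquad \langle w,e\rangle=1. \tag{2.3}$$

We study the problem
$$\text{(VP)}\qquad \text{minimize } f(x)\ \text{ with respect to } K,\ \text{ over } x\in X,$$
where $f:\mathbb R^n\to\mathbb R^m$ is linear and $X\subset\mathbb R^n$ is nonempty. Except in Example 4.4, $X$ is convex. It is not assumed to be closed.

**Definition 2.1** Let $Y\subset\mathbb R^m$ be nonempty. A point $y\in\mathbb R^m$ is *undominated* for $Y$ if $\operatorname{cone}(Y-y)\cap(-K)=\{0\}$. It is *proper* for $Y$ if $\overline{\operatorname{cone}}\,(Y-y)\cap(-K)=\{0\}$. The *$e$-efficient* and the *$e$-properly efficient* solution sets of (VP) are
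$$E_e=\{x\in X: f(x)-e\text{ is undominated for }f(X)\},$$
$$E_e^{Be}=\{x\in X: f(x)-e\text{ is proper for }f(X)\}.$$
Replacing $e$ by $0$ gives the exact solution sets $E$ and $E^{Be}$.

**Remark 2.2** Both properties of $y$ are unchanged when $Y$ is replaced by $Y+K$. For the first this follows from pointedness, and for the second it is [6, Lemma 2.5]. So Definition 2.1 agrees with [6, Definitions 3.4 and 3.5]. Adding a constant to $f$ does not change the solution sets, so we may also use affine objectives.

**Definition 2.3** The set $X$ has the *all-or-nothing property* for $(K,e)$ if, for every linear map $f:\mathbb R^n\to\mathbb R^m$,
$$E_e^{Be}=\emptyset\quad\text{or}\quad E_e^{Be}=E_e. \tag{2.4}$$

This property passes from $X$ to its linear images. The first case of (2.4) is recognized by the usual scalarization argument (cf. [11, 12]).

**Lemma 2.4** *For $Y=f(X)$, the following are equivalent:*

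(a) $E_e^{Be}\ne\emptyset$;

(b) $R(Y)\cap(-K)=\{0\}$;

(c) $B(Y)\cap\operatorname{int}K^*\neq\emptyset$.

**Proof.** By (2.1), (a) implies (b). The set $\operatorname{int}K^*$ is nonempty and consists of the functionals that are positive on $K\setminus\{0\}$. If (c) fails, separation gives a nonzero vector in $B(Y)^*\cap(-K^{**})=R(Y)\cap(-K)$. Hence (b) implies (c).

Finally, let $c\in B(Y)\cap\operatorname{int}K^*$. Since $\langle c,e\rangle>0$, some $x\in X$ satisfies $\langle c,f(x)-e\rangle\le\varphi_Y(c)$. Then $c$ is nonnegative on $\overline{\operatorname{cone}}\,(Y-f(x)+e)$, so $x\in E_e^{Be}$. $\square$

**Definition 2.5** Let $X$ be a nonempty convex set.

(a) $X$ is *locally polyhedral* if it is closed and $\operatorname{cone}(X-x)$ is polyhedral for every $x\in X$.

(b) A *flat asymptote* of $X$ is an affine subspace, possibly a point, that is disjoint from $X$ and at distance zero from $X$.

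(c) $X$ is *finitely dominated* if, for every $q$ and every linear map $g:\mathbb R^n\to\mathbb R^q$ whose components are bounded below on $X$, there is a polytope $P\subset X$ with $g(X)+\mathbb R^q_+=g(P)+\mathbb R^q_+$.

The sets in (a) are the boundedly polyhedral sets of [9]. For a linear map $g$, a nonempty fiber $g^{-1}(z)$ is a flat asymptote exactly when $z\in\overline{g(X)}\setminus g(X)$. Hence $X$ has no flat asymptote if and only if all its linear images are closed (see [10]).

Mirkil's theorem [14] says that a closed convex cone is polyhedral if all its planar images are closed. We need the following consequences, which are essentially contained in Klee's work [9]. We derive them here because our sets need not be closed.

**Lemma 2.6** (a) *A convex cone $C$ whose planar images are all closed is polyhedral.*

(b) *If all planar images of a convex set $X$ are locally polyhedral, then so are all its linear images.*

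**Proof.** (a) For every linear map $g$ into $\mathbb R^2$, we have $g(\overline C)\subset\overline{g(C)}=g(C)$. Thus $g(\overline C)=g(C)$, and $\overline C$ is polyhedral by Mirkil's theorem.

Let $F$ be a nonempty face of $\overline C$, and write $F=\overline C\cap\ker\ell$ with $\ell$ linear. Taking $g=(\ell,\ell')$ shows that $\ell'(F)=\ell'(C\cap F)$ for every linear functional $\ell'$. By separation, the convex set $C\cap F$ is dense in $F$, so it contains the relative interior of $F$. These relative interiors cover $\overline C$. Hence $C=\overline C$.

(b) Let $Y$ be a linear image of $X$, let $y\in\overline Y$, and put $C=\operatorname{cone}(Y-y)$. For every linear map $g$ into $\mathbb R^2$, the set $g(Y)$ is closed and so contains $g(y)$. Therefore $g(C)=\operatorname{cone}(g(Y)-g(y))$ is closed, and $C$ is polyhedral by (a).

If $y\notin Y$, then $C$ is pointed because $Y$ is convex. Some linear functional $\ell$ is then positive on $C\setminus\{0\}$. This gives $\ell(y)\in\overline{\ell(Y)}\setminus\ell(Y)$, although the planar image $\ell(Y)\times\{0\}$ is closed. So $y\in Y$, and $Y$ is locally polyhedral. $\square$

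The next lemma is a counterpart, for functions, of Klee's characterization of polytopes by planar sections [9]. A triangle argument like the one below appears in [18, Lemma 3.1].

**Lemma 2.7** *Let $\varphi$ be a finite concave function on a polytope $W$. Suppose that, for each pair $a,b\in W$, the function $s\mapsto\varphi((1-s)a+sb)$ is affine on some interval $[0,\delta]$ with $\delta>0$. Then $W$ is a finite union of polytopes on each of which $\varphi$ is affine.*

**Proof.** We use induction on $\dim W$, the case of a point being trivial. By compactness, it suffices to cover a relative neighborhood of an arbitrary point of $W$ by finitely many such polytopes. We may assume that this point is $0$ and that $\varphi(0)=0$.

On $\operatorname{cone}W$, define $p(u)=\lim_{t\downarrow0}\varphi(tu)/t$. This function is finite, concave and positively homogeneous, and $\varphi\le p$ on $W$. For each $u$, we have $\varphi(tu)=p(tu)$ when $t\ge0$ is small.

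We claim that, for $u,v\in W$, the function $s\mapsto p(u+sv)$ is affine for small $s\ge0$. After replacing $u$ by a small positive multiple, we may assume that $2u\in W$ and that $\varphi$ is linear on $[0,2u]$. Since $u+v/2\in W$, there are $\beta\in\mathbb R$ and $\delta\in(0,1/2]$ with
$$\varphi(u+sv)=\varphi(u)+\beta s\qquad(0\le s\le\delta).$$
Consider the concave function $(t,s)\mapsto\varphi(tu+sv)-t\varphi(u)-\beta s$ on the triangle with vertices $(0,0)$, $(2,0)$, $(1,\delta)$. It vanishes at the vertices and at the interior point $(1,\delta/2)$. Hence it vanishes identically. Evaluating it at $(t,ts)$ gives $p(u+sv)=\varphi(u)+\beta s$ for $0\le s\le\delta$, as claimed.

By the claim and homogeneity, $p$ satisfies the hypothesis of the lemma on every face of $W$ that does not contain $0$. By induction, these faces are finite unions of polytopes $Q$ on which $p$ is affine. The polytopes $\widehat Q=\operatorname{conv}(\{0\}\cup Q)$ cover $W$, and $p$ is affine on each of them.

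For small $\tau>0$, the functions $\varphi$ and $p$ agree at the vertices of every $\tau\widehat Q$. Concavity and the inequality $\varphi\le p$ then give $\varphi=p$ on $\tau\widehat Q$. These polytopes cover $\tau W$, which is a neighborhood of $0$ in $W$. $\square$

## 3 Criteria for the All-or-Nothing Property

The criteria follow from two propositions. The first one uses the vectors $k$ and $w$ of (2.3) to build objectives of rank one or two that test the constraint set.

**Proposition 3.1** (Necessary conditions) *Suppose that $X$ has the all-or-nothing property for $(K,e)$, and let $Z=g(X)$ be a planar image of $X$. Then:*

(a) *every linear functional that is bounded below on $X$ attains its infimum there;*

(b) *$\overline{\operatorname{cone}}\,(Z-z)=\operatorname{cone}(Z-z)\cup R(Z)$ for every $z\in\mathbb R^2$;*

(c) *if $m\ge3$, then $Z$ is closed.*

**Proof.** In each part we assume the contrary and construct an affine objective with $\emptyset\ne E_e^{Be}\ne E_e$.

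(a) There is an affine function $\ell$ that is positive on $X$ and has infimum $0$ there. Scale it so that $\ell(\bar x)=1$ for some $\bar x\in X$, and put $f(x)=\ell(x)(e+k)$. Since $f(X)\subset K$, Lemma 2.4 gives $E_e^{Be}\ne\emptyset$.

The point $f(\bar x)-e=k$ is undominated, because $\langle w,f(x)-k\rangle=\ell(x)>0$ on $X$. It is not proper, because $-k$ lies in the closure of $f(X)-k$.

(b) Translating $g$, we may assume that $z=0$. By (2.1), there is a vector $d\in\overline{\operatorname{cone}}\,Z$ that lies neither in $\operatorname{cone}Z$ nor in $R(Z)$. The convex cone $\operatorname{cone}Z$ is not closed, so it is two-dimensional, and $d$ is a nonzero boundary point of it. Hence there are a linear functional $\ell$ and a point $p=g(\bar x)\in Z$ with
$$\ell\ge0\text{ on }Z,\qquad \ell(d)=0,\qquad\ell(p)=1.$$
Note that $\ell\ge0$ on $R(Z)$ as well. Define an injective linear map $T:\mathbb R^2\to\mathbb R^m$ by
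$$Tp=e,\qquad Td=-k, \tag{3.1}$$
and put $f=T\circ g$. Then $\langle w,Tu\rangle=\ell(u)$ for all $u$.

If $\ell(u)\ge0$ and $Tu\in-K$, then $\ell(u)=0$, and pointedness gives $u\in\mathbb R_+d$. Since $d\notin R(Z)$, the cone $R(f(X))=T(R(Z))$ meets $-K$ only at $0$. Thus $E_e^{Be}\neq\emptyset$. Since $d\notin\operatorname{cone}Z$, the point $f(\bar x)-e=0$ is undominated. It is not proper, because $-k=Td\in\overline{\operatorname{cone}}\,f(X)$.

(c) We may assume that $0\in\overline Z\setminus Z$. Then $0$ is a relative boundary point of $Z$. So there are a linear functional $\ell$ that is nonnegative on $Z$ and a point $p=g(\bar x)\in Z$ with $\ell(p)=1$. Let $d$ span $\ker\ell$.

As $m\ge3$, we can choose $h\in w^\perp$ linearly independent of $k$. Define an injective linear map by
$$Tp=e+k,\qquad Td=h,$$
and put $f=T\circ g$. Again $\langle w,Tu\rangle=\ell(u)$.

If $u\in R(Z)$ and $Tu\in-K$, then $u=sd$ for some $s$, and (2.3) gives $-sh\in\mathbb R_+k$. Thus $u=0$, and $E_e^{Be}\ne\emptyset$ by Lemma 2.4.

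Similarly, if $u\in Z$ and $Tu-k\in-K$, then $u=sd$ and $k-sh\in\mathbb R_+k$. This forces $u=0\notin Z$. Hence $f(\bar x)-e=k$ is undominated. It is not proper, because $0\in\overline Z$ places $-k$ in the closure of $f(X)-k$. $\square$

**Proposition 3.2** (A sufficient condition) *Let $Y\subset\mathbb R^m$ be locally polyhedral, with $R(Y)\cap(-K)=\{0\}$. Then every point that is undominated for $Y$ is proper for $Y$.*

**Proof.** We have $\overline{\operatorname{cone}}\,(Y-y)\subset\operatorname{cone}(Y-y)\cup R(Y)$ for every $y$. For $y\in Y$ this follows from local polyhedrality, and for $y\notin Y$ from (2.2). If $y$ is undominated, both sets on the right meet $-K$ only at $0$. $\square$

**Theorem 3.3** (A criterion for three or more objectives) *Let $m\ge3$. For a nonempty convex set $X$, the following are equivalent:*

(a) *$X$ has the all-or-nothing property for $(K,e)$;*

(b) *$X$ is locally polyhedral and has no flat asymptote;*

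(c) *every linear image of $X$ is locally polyhedral;*

(d) *$X$ has the all-or-nothing property for every pointed closed convex cone, in any dimension, and every nonzero tolerance in that cone.*

**Proof.** Assume (a), and let $Z$ be a planar image of $X$. By Proposition 3.1(c), $Z$ is closed. Hence $R(Z)\subset\operatorname{cone}(Z-z)$ for $z\in Z$. By Proposition 3.1(b), $\operatorname{cone}(Z-z)$ is closed. Closed convex cones in the plane are polyhedral, so $Z$ is locally polyhedral. Lemma 2.6(b) now gives (c).

Condition (c) implies (d) by Lemma 2.4 and Proposition 3.2, and (d) contains (a).

Finally, (b) and (c) are equivalent. Indeed, the absence of flat asymptotes means that all linear images are closed, and $\operatorname{cone}(f(X)-f(x))=f(\operatorname{cone}(X-x))$ for every linear $f$. $\square$

**Theorem 3.4** (A criterion for two objectives) *Let $m=2$. A nonempty convex set $X$ has the all-or-nothing property for $(K,e)$ if and only if it is finitely dominated.*

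**Proof.** *Necessity.* Let $c,c'\in B(X)$, and let $Z$ be the image of $X$ under $x\mapsto(\langle c,x\rangle,\langle c',x\rangle)$. The first coordinate attains its infimum on $Z$ by Proposition 3.1(a), and the second is bounded below. So $\overline Z$ has a lexicographically smallest point $z$.

The vector $d=(0,-1)$ lies neither in $\operatorname{cone}(Z-z)$ nor in $R(Z)$. By Proposition 3.1(b), it does not lie in $C=\overline{\operatorname{cone}}\,(Z-z)$. Also, $u_1\ge0$ on $C$. It follows that, for all small $s\ge0$,
$$(1-s)u_1+su_2\ge0\qquad(\forall u\in C).$$
Otherwise there would be $s_j\downarrow0$ and unit vectors $u^j\in C$ with $0\le(1-s_j)u_1^j<-s_ju_2^j$, and then $u^j\to d$. Since $z\in\overline Z$, we obtain
$$\varphi_X((1-s)c+sc')=(1-s)z_1+sz_2\quad\text{for all small }s\ge0. \tag{3.2}$$

Now let $g$ have components $c_1,\dots,c_q\in B(X)$, and put $W=\operatorname{conv}\{c_1,\dots,c_q\}$. By (3.2) and Lemma 2.7, $W$ is a finite union of polytopes $Q$ on which $\varphi_X$ is affine. For each $Q$, choose $c_Q$ in its relative interior. By Proposition 3.1(a), $c_Q$ has a minimizer $x_Q$ on $X$.

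The function $c\mapsto\langle c,x_Q\rangle-\varphi_X(c)$ is affine and nonnegative on $Q$, and it vanishes at $c_Q$. So it vanishes on $Q$. Let $P$ be the convex hull of the points $x_Q$. Then $\varphi_P=\varphi_X$ on $\operatorname{cone}W$. Hence no point of $g(X)$ can be strictly separated from the polyhedron $g(P)+\mathbb R_+^q$. This gives $g(X)+\mathbb R^q_+=g(P)+\mathbb R^q_+$.

*Sufficiency.* Let $Y=f(X)$, and suppose that $E_e^{Be}\ne\emptyset$. By Lemma 2.4, there is $w_1\in B(Y)\cap\operatorname{int}K^*$. Let $y$ be undominated for $Y$. Separating $Y$ from $y-\operatorname{int}K$, we get $w_0\in K^*\setminus\{0\}$ that is nonnegative on $Y-y$. If $w_0\in\operatorname{int}K^*$, then $y$ is proper.

Otherwise, $w_0$ and $w_1$ are linearly independent, and the line $w_0^\perp$ is spanned by a vector $k_0\in K$. The pointed cone
$$K'=\{u\in\mathbb R^2:\langle w_0,u\rangle\ge0,\ \langle w_1,u\rangle\ge0\}$$
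contains $K$, and $K'\cap w_0^\perp=\mathbb R_+k_0\subset K$. Every point of $(Y-y)\cap(-K')$ lies in $w_0^\perp$, hence in $-K$. Thus $y$ is also undominated with respect to $K'$.

Both $\langle w_0,f(\cdot)\rangle$ and $\langle w_1,f(\cdot)\rangle$ are bounded below on $X$. So there is a polytope $P\subset X$ with $Y+K'=f(P)+K'$. Apply Remark 2.2 and Proposition 3.2 to the polytope $f(P)$ and the cone $K'$. They show that $y$ is proper for $Y$ with respect to $K'$, and therefore with respect to $K$. $\square$

**Corollary 3.5** *For every $m\ge2$, a bounded convex set has the all-or-nothing property for $(K,e)$ if and only if it is a polytope.*

**Proof.** Polytopes have the property by Proposition 3.2. Conversely, a convex set $X$ with the property is finitely dominated by Theorems 3.3 and 3.4. If $X$ is bounded, the choice $g(x)=(x,-x)$ in Definition 2.5(c) gives $X=P$. $\square$

**Remark 3.6** For comparison, let $X$ be closed and convex. Then $E^{Be}=E$ for every linear $f:\mathbb R^n\to\mathbb R^m$ if and only if $X$ is locally polyhedral.

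Sufficiency holds because $f(\operatorname{cone}(X-x))$ is closed. Conversely, suppose that $\operatorname{cone}(X-x)$ is not polyhedral for some $x\in X$. By Lemma 2.6(a), there are a planar image $Z=g(X-x)$ and a vector $d\in\overline{\operatorname{cone}}\,Z\setminus\operatorname{cone}Z$. With $T$ as in (3.1), the point $x$ is efficient but not proper for $T\circ g$.

So both the condition on asymptotes and the difference between two and three criteria arise only for nonzero tolerances.

## 4 Illustrative Examples

We begin with a nonpolyhedral set on which the alternative always holds.

**Example 4.1** Let $X\subset\mathbb R^2$ be the epigraph of the piecewise linear function that interpolates $s\mapsto s^2$ at the integers. It is locally polyhedral and has infinitely many vertices.

Its images under injective linear maps are closed. If $b\ne0$, then $|ax_1+bx_2|\to\infty$ as $\|x\|\to\infty$ in $X$, so this functional has a closed range on $X$. The functional $x_1$ has range $\mathbb R$. Thus $X$ has no flat asymptote, and Theorem 3.3 gives (2.4) for all $f$, $K$ and $e$.

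On the next set, Isermann's conclusion holds but the alternative fails.

**Example 4.2** Let $X=\operatorname{conv}\{(j,1/j):j=1,2,\dots\}+\mathbb R^2_+$. This set is locally polyhedral, so $E^{Be}=E$ for every linear objective. The horizontal axis is a flat asymptote.

Take $K=\mathbb R^2_+$, $e=(1,1)$ and $f(x)=(x_2,2x_2)$. Then $f(X)=\{(t,2t):t>0\}$, and
$$E_e=\{x\in X:x_2\le1\},\qquad E_e^{Be}=\{x\in X:x_2<1\}.$$

Cones show the difference between two and three criteria.

**Example 4.3** Let $X=P+C$, where $P$ is a polytope and $C$ is any convex cone. A linear functional that is bounded below on $X$ is nonnegative on $C$. Hence $X$ is finitely dominated, and (2.4) holds for every pair of linear criteria.

In particular, this applies to the cone of positive semidefinite $2\times2$ matrices,
$$X=\{x\in\mathbb R^3:x_1\ge0,\ x_3\ge0,\ x_2^2\le x_1x_3\}.$$
By Remark 3.6, Isermann's conclusion fails on this cone already for two criteria.

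Now take $K=\mathbb R^3_+$, $e=(1,1,1)$ and
$$f(x)=(x_1+x_3,\ x_1-x_3,\ x_1+x_2).$$
Since $3f_1+f_2+2f_3=6x_1+2x_2+2x_3\ge0$ on $X$, we have $0\in E_e^{Be}$.

For $\bar x=(1,0,1)$, put $y=f(\bar x)-e=(1,-1,0)$. If $x\in X$ and $f(x)\le y$, then adding the first two inequalities gives $x_1=0$. Hence $x=(0,0,1)$ and $f(x)=y$. So $\bar x\in E_e$. However,
$$t^{-1}\big(f(t^2,-t,1)-y\big)=(t,t,t-1)\to(0,0,-1)\quad\text{as }t\downarrow0,$$
so $\bar x\notin E_e^{Be}$.

Without convexity, no fixed number of criteria decides the property.

**Example 4.4** Fix $m\ge2$, and consider the simplex
$$\Delta=\Big\{x\in\mathbb R^{m+1}: x_i\le2\ \ \forall i,\ \ \sum_i x_i\ge-1\Big\}.$$
Let $X\subset\Delta$ be the union of all $(m-1)$-dimensional faces of $\Delta$ and the arc
$$\{(t^2,\dots,t^2,2t^2-t):0\le t\le1\}.$$
We claim that this compact semialgebraic set has the all-or-nothing property for every pair $(K,e)$ in $\mathbb R^m$.

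Let $f:\mathbb R^{m+1}\to\mathbb R^m$ be linear and let $x\in\Delta$. Take the largest $t\ge0$ with $f(x)-te\in f(\Delta)$, and a vertex $x'$ of $\Delta\cap f^{-1}(f(x)-te)$. Let $L$ be the linear space parallel to the smallest face of $\Delta$ containing $x'$. Then $f$ is injective on $L$ because $x'$ is a vertex, and $e\notin f(L)$ because $t$ is maximal. Thus $\dim L\le m-1$, and $x'\in X$. This proves $f(X)+K=f(\Delta)+K$. By Remark 2.2 and Proposition 3.2, $E_e^{Be}=E_e$.

With $m+1$ criteria the property fails. Take the identity map, the cone $\mathbb R^{m+1}_+$, and $e=(1,\dots,1)\in X$. Every nonzero point of $X$ has a positive coordinate, so $e\in E_e$. The arc leaves the origin in the direction $(0,\dots,0,-1)$, so $e\notin E_e^{Be}$. On the other hand, every minimizer of $\sum_i x_i$ on $X$ belongs to $E_e^{Be}$.

## 5 The All-or-Nothing Property in Semialgebraic Vector Optimization

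A set is *semialgebraic* if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. This covers the closures, linear images, recession cones, gauges and functions $\varphi_X$ used below.

**Lemma 5.1** *Let $\gamma$ be a finite semialgebraic convex function on a nonempty open convex set $U$. Then either $\gamma$ is of class $C^2$ with nonzero Hessian on some nonempty open set, or $\gamma$ is the maximum of finitely many affine functions, each of which agrees with $\gamma$ on a nonempty open set.*

**Proof.** By $C^2$ cell decomposition [3, 4.2], there are finitely many connected open sets, with union dense in $U$, on which $\gamma$ is $C^2$. Suppose that the Hessian vanishes on all of them. On each set, $\gamma$ then agrees with an affine function, which is a minorant of $\gamma$ by convexity. By continuity, $\gamma$ is the maximum of these functions. $\square$

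**Lemma 5.2** *Let $X$ be a closed semialgebraic convex set containing no line. Then either $X=P+R(X)$ for a polytope $P$, or there is a nonempty open set of pairs $(c,c')\in B(X)\times B(X)$ for which $s\mapsto\varphi_X(c+sc')$ is strictly concave near $0$. For each such pair, the corresponding planar image of $X$ has a nonpolyhedral closure.*

**Proof.** The cone $R(X)$ is pointed, so $U=\operatorname{int}B(X)=\operatorname{int}R(X)^*$ is nonempty. Apply Lemma 5.1 to $-\varphi_X$ on $U$.

In the first case, take a point $c$ near which $\varphi_X$ is $C^2$ with nonzero Hessian. Since $U$ is open, some $c'\in U$ satisfies $\langle\nabla^2\varphi_X(c)c',c'\rangle<0$. This inequality persists for nearby pairs. If the closure of the planar image were polyhedral, then $s\mapsto\varphi_X(c+sc')$ would be piecewise affine.

In the second case, the affine pieces are linear by homogeneity. So $\varphi_X=\varphi_P$ on $U$ for a polytope $P$. The functions $\varphi_X$ and $\varphi_{P+R(X)}$ then agree on $U$, which is the common interior of their domains. They are closed concave functions, so they agree everywhere [15, Corollary 7.3.4]. Hence the closed convex sets $X$ and $P+R(X)$ coincide. $\square$

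**Theorem 5.3** *Let $X$ be a nonempty closed semialgebraic convex set.*

(a) *For $m=2$, $X$ has the all-or-nothing property for $(K,e)$ if and only if it is the sum of a polytope and a closed convex cone.*

(b) *For $m\ge3$, $X$ has the all-or-nothing property for $(K,e)$ if and only if it is polyhedral.*

**Proof.** Sufficiency follows from Example 4.3 and Theorem 3.3.

For necessity, let $L$ be the lineality space of $X$. Then $X=(X\cap L^\perp)+L$, and $X\cap L^\perp$ is a linear image of $X$. So we may assume that $X$ contains no line.

By Theorems 3.3 and 3.4, $X$ is finitely dominated. Hence $s\mapsto\varphi_X(c+sc')$ is piecewise affine on $[0,\infty)$ for all $c,c'\in B(X)$. Lemma 5.2 gives
$$X=\operatorname{conv}\{v_1,\dots,v_r\}+R(X)$$
for some $v_1,\dots,v_r\in X$. This proves (a).

Every $c\in B(X)$ attains its minimum on $X$ at some $v_i$. By separation,
$$X=\bigcap_{i=1}^r\big(v_i+\operatorname{cone}(X-v_i)\big).$$
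If $m\ge3$, these cones are polyhedral by Theorem 3.3. This proves (b). $\square$

The test objectives in Proposition 3.1 have rank at most two, so they form a null set when $m,n\ge3$. The next lemma produces failures that survive perturbation.

**Lemma 5.4** *Let $Y\subset\mathbb R^m$ be a semialgebraic convex set with nonempty interior and nonpolyhedral closure. Then there is a nonempty open set of invertible matrices $A$ such that (2.4) fails for the constraint set $Y$ and the objective $A^{-1}$.*

**Proof.** The problem in question has the same solution sets as the problem with the identity objective, the cone $AK$ and the tolerance $Ae$. We work with the latter.

Assume that $0\in\operatorname{int}Y$, and let $\gamma$ be the gauge of $\overline Y$, so that $\overline Y=\{\gamma\le1\}$. By Lemma 5.1 and homogeneity, there is $y_0$ with $\gamma(y_0)=1$ such that $\gamma$ is $C^2$ near $y_0$ and $H=\nabla^2\gamma(y_0)\ne0$.

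Put $a=\nabla\gamma(y_0)$. Euler's identities give $\langle a,y_0\rangle=1$ and $Hy_0=0$. Hence some $u\in a^\perp$ satisfies $\langle Hu,u\rangle>0$. By (2.3), there is an invertible matrix $A_0$ with
$$A_0e=-y_0,\qquad A_0k=u,\qquad A_0(w^\perp)=a^\perp .$$

Let $S$ be the set of unit vectors of $K$. For small $|t|$, define
$$y(t)=\frac{y_0+tu}{\gamma(y_0+tu)},\qquad \omega(A,t)=-A^T\nabla\gamma(y(t)),\qquad \mu(A,t)=\min_{h\in S}\langle \omega(A,t),h\rangle .$$
The function $\mu$ is continuous. We have $\omega(A_0,0)=w$ and $\nabla\gamma(y(t))=\nabla\gamma(y_0+tu)$. Therefore, uniformly in $h\in S$,
$$\langle \omega(A_0,t),h\rangle=\langle w,h\rangle-t\langle Hu,A_0h\rangle+o(t).$$
On $S$, the term $\langle w,h\rangle$ is nonnegative and vanishes only at $k$. For $h$ near $k$, the number $\langle Hu,A_0h\rangle$ is bounded below by a positive constant. It follows that $\mu(A_0,-\delta)>0>\mu(A_0,\delta)$ for all small $\delta>0$.

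For all $(A,t)$ close to $(A_0,0)$, the following two statements hold:

(i) $y(t)+Ae\in\operatorname{int}Y$;

(ii) $\langle\nabla^2\gamma(y(t))Ah,Ah\rangle>0$ whenever $h\in S$ and $\langle \omega(A,t),h\rangle=0$.

Statement (i) follows from $y(0)+A_0e=0$. Statement (ii) follows from the compactness of $S$, since at $(A_0,0)$ the only such vector $h$ is $k$.

Fix a small $\delta>0$. For every $A$ close enough to $A_0$, statements (i) and (ii) hold for $|t|\le\delta$, and $\mu(A,-\delta)>0>\mu(A,\delta)$. For such an $A$, choose $t\in(-\delta,\delta)$ with $\mu(A,t)=0$, and put $y=y(t)$.

For $h\in S$, the convex function $r\mapsto\gamma(y-rAh)$ has value $1$ and derivative $\langle \omega(A,t),h\rangle\ge0$ at $r=0$. If this derivative is zero, the second derivative is positive by (ii). Hence the function exceeds $1$ for all $r>0$. Thus $y$ is undominated with respect to $AK$.

Since $\mu(A,t)=0$, the derivative does vanish for some $h\in S$. For this $h$,
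$$-Ah\in\{v:\langle\nabla\gamma(y),v\rangle\le0\}=\overline{\operatorname{cone}}\,(Y-y),$$
so $y$ is not proper. By (i), $y+Ae$ is therefore an $Ae$-efficient solution that is not proper.

Finally, the functional $-\nabla\gamma(y(-\delta))$ is bounded below on $Y$. It is positive on $AK\setminus\{0\}$ because $\mu(A,-\delta)>0$. By Lemma 2.4, an $Ae$-properly efficient solution exists. So (2.4) fails. $\square$

**Theorem 5.5** *Let $X\subset\mathbb R^n$ be a nonempty closed semialgebraic convex set containing no line. Let $\mathcal F\subset\mathbb R^{m\times n}$ be the set of linear objectives for which (2.4) fails.*

(a) *If $m\le\dim X$ and $\mathcal F$ has Lebesgue measure zero, then $\mathcal F$ is empty. If $m\le\dim X$ and $K$ is semialgebraic, then $\mathcal F$ is either empty or has interior points.*

(b) *If $m>\dim X$, then $\mathcal F$ has measure zero.*

**Proof.** (a) Suppose that $\mathcal F\ne\emptyset$. Let $\mathcal G$ be the set of $g\in\mathbb R^{m\times n}$ for which $\overline{g(X)}$ is not polyhedral. We first show that $\mathcal G$ is not a null set. If $\overline{g(X)}$ is polyhedral, this remains true after deleting components of $g$. So it suffices to choose the first two or three components suitably.

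If $X$ is not of the form $P+R(X)$ with $P$ a polytope, then Lemma 5.2 supplies an open set of suitable pairs of components.

Otherwise, $X=P+C$ with $C=R(X)$ pointed. As $\mathcal F\neq\emptyset$, Theorem 5.3 shows that $m\ge3$ and that $C$ is not polyhedral. For each $c_3\in\operatorname{int}C^*$, the set
$$D=\{x\in C:\langle c_3,x\rangle=1\}$$
is compact, convex and semialgebraic, and it is not a polytope. By Lemma 5.2, there is a nonempty open set of pairs $(c_1,c_2)$ for which the corresponding planar image $D'$ of $D$ is not a polytope.

For $g=(c_1,c_2,c_3)$, the cone $g(C)=\operatorname{cone}(D'\times\{1\})$ is closed and nonpolyhedral. It is the recession cone of the closed set $g(X)=g(P)+g(C)$, so $g(X)$ is nonpolyhedral too. By Fubini's theorem, these triples do not form a null set. Hence $\mathcal G$ is not null in either case.

Since $m\le\dim X$, the set $g(X)$ has nonempty interior for almost every $g$. Lemma 5.4 then shows that, for a set of maps $g$ which is not null,
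$$\{M\in GL_m(\mathbb R):Mg\in\mathcal F\}\ \text{ has interior points.} \tag{5.1}$$

Suppose that $\mathcal F$ lies in a Borel null set $N$. For each invertible $M$, the set $\{g:Mg\in N\}$ is null. By Fubini's theorem, the set $\{M\in GL_m(\mathbb R):Mg\in N\}$ is null for almost every $g$. This contradicts (5.1), so $\mathcal F$ is not null.

If $K$ is semialgebraic, then so is $\mathcal F$. A semialgebraic set that is not null has interior points.

(b) Let $V$ be the linear space parallel to the affine hull of $X$. Since $\dim V<m$, almost every $f$ is injective on $V$ and satisfies $e\notin f(V)$. For such $f$, the set $f(X)$ is closed, and $f(x)-e\notin f(X)$ for every $x\in X$. Now (2.2) and Lemma 2.4 give (2.4). $\square$

The assumption on lines in Theorem 5.5(a) is needed. The cylinder over a closed disc lacks the all-or-nothing property, by Corollary 3.5 applied to the disc. Yet almost every planar image of the cylinder is a closed strip, so (2.4) holds for almost every pair of criteria.
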